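\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dconv}{\operatorname{dconv}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\leads}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{On the Fair Core of Dynamic Cooperative Games with Variable and Constant Worth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehrer and Scarsini characterized the dynamic cooperative games whose $\varepsilon$-fair cores are non-empty for patient players. They assumed that the next stage game depends continuously on the current allocation and that the worth of the grand coalition is constant. We give a static criterion for every bounded dynamic, with neither assumption. It is necessary and sufficient when the planner has an arbitrarily small reserve, which bounds the total undiscounted budget imbalance. No reserve is needed if the worth is constant, or if the dynamic is continuous and the worth is nonexpansive or controllable. For an open and dense set of continuous games with variable worth, the criterion decides whether the exact fair core is non-empty for patient players. In general the reserve cannot be dropped.

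For constant worth and $n$ players we characterize non-emptiness of the exact fair core at every discount factor $\delta\ge 1-1/(2^n-2)$, and we show that this threshold is best possible. For normalized games that satisfy the Lehrer--Scarsini condition, and for $\varepsilon\le 1/64$, the worst-case horizon $1/(1-\delta)$ needed for a non-empty $\varepsilon$-fair core is of order $\varepsilon^{-1}+\varepsilon^{-2}\log(1+2^n\varepsilon^2)$.

\bigskip
\noindent AMS Subject Classification: Primary 91A12, Secondary 91A25.

\medskip
\noindent \emph{Journal of Economic Literature} classification number: C71.

\medskip
\noindent Keywords: fair core, convexification of a game, strong chains, discrepancy.
\end{abstract}

\section{Introduction}

The folk theorem uses the stage game alone to describe what patient players can achieve in a repeated game. \citet{LS} proved a result of this kind for cooperative games played over time. In their model the players divide the worth of the grand coalition in each period, and this allocation determines the next stage game. The \emph{fair core} consists of the streams of allocations that pay every coalition at least its worth, both being measured in present value. The $\varepsilon$-fair core tolerates a shortfall of $\varepsilon$. Their main theorem says that every $\varepsilon$-fair core is non-empty for sufficiently patient players exactly when some average of allocations lies in the core of the same average of the games they induce.

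That theorem assumes a continuous dynamic in which the worth of the grand coalition never changes. Allocations then affect the claims of the coalitions but not the amount to be divided, so any allocation can follow any other. Investment and depletion are excluded. The theorem also leaves open when the exact fair core is non-empty, and how patient the players must be.

We first remove both assumptions and ask only that the worths be bounded. The averages that can be used are then restricted in two ways. The amount divided today and the amount available tomorrow must have the same distribution. Moreover, the amounts that occur must be linearly ordered by an accessibility relation, starting from the initial worth. We call the resulting set, which need not be convex, the \emph{dynamic convexification} of the game.

Theorem~\ref{th:main} shows that the dynamic convexification decides the non-emptiness of the $\varepsilon$-fair cores for patient players, provided that the planner has an arbitrarily small \emph{reserve}. The reserve bounds the undiscounted sum, over all periods, of the gaps between what is available and what is paid. It plays no role when the worth is constant, so the theorem contains that of Lehrer and Scarsini. For a continuous dynamic the reserve is also unnecessary if the worth is nonexpansive or controllable (Theorem~\ref{th:noreserve}). For an open and dense set of continuous games with variable worth, both the reserve and the $\varepsilon$ can be set to zero (Theorem~\ref{th:generic}). Some qualification is unavoidable: without a reserve, the $\varepsilon$-fair core may alternate between empty and non-empty as the discount factor tends to one.

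We then return to constant worth and replace the limit statement by sharp ones. With $n$ players, a static condition characterizes non-emptiness of the exact fair core for each discount factor $\delta\ge1-1/(2^n-2)$, and it can fail to do so for any smaller one (Theorem~\ref{th:exact}). For normalized games that satisfy the Lehrer--Scarsini condition we find, up to absolute constants, the horizon $1/(1-\delta)$ that guarantees a non-empty $\varepsilon$-fair core (Theorem~\ref{th:horizon}). For a fixed small $\varepsilon$ it is linear in $n$, whereas the threshold of the exact characterization is exponential.

\subsection{Existing literature}

The closest result is Theorem 5.2 of \citet{LS}, in the numbering of the arXiv version; we recall it in Section~\ref{sec:core}. That paper also states, without proof, a result on efficient streams in which the worth may vary. It involves only allocations that nearly maximize the next worth, and their averages. We know of no later extension of Theorem 5.2. In the models of \citet{KPP} and \citet{Pre} the stage games do not depend on past allocations.

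Choosing allocations is a problem of deterministic control, and stationary measures are a standard tool for such problems. \citet{GPS} show that the closed convex hull of the discounted occupation measures, taken over all initial states, converges to the set of stationary measures. For a given initial state, \citet{BGS} find a convex set that contains all limit occupation measures, and use it to represent the limit of a scalar value when that limit exists and is continuous. Fairness imposes many inequalities on a single trajectory, and Section~\ref{sec:example} shows that passing to a convex set can give the wrong answer. Nonexpansiveness was used to obtain limit values by \citet{Ren} and \citet{QR}.

Our accessibility relation is the reflexive form of the strong chain relation of \citet{Eas}. Its description by Lipschitz Lyapunov functions, Lemma~\ref{lm:bridge} below, comes from \citet{FP}; see \citet{AW} for general relations. The passage from stationary measures to stationary trajectories is also known \citep{MA}. What we add is the exact description of the limit present values by stationary measures with linearly ordered support, and its consequences for the fair core.

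The results for constant worth use three known ideas. The greedy representation of a convex combination as a discounted sum is due to \citet{Sor}; see also \citet{FM}. Lemma~\ref{lm:round} adapts to geometric weights the rounding method of \citet{LSV}, which \citet{DNTT} and \citet{RR} used to prove approximate Carath\'eodory theorems. Lemma~\ref{lm:signs} is a form of known estimates for random sign polytopes \citep{LPRT,Men}, and its proof uses the blocking argument of \citet{MS}.

Section~\ref{sec:example} presents an example. Section~\ref{sec:model} describes the model and Section~\ref{sec:core} the fair core. Section~\ref{sec:general} treats variable worth and Section~\ref{sec:constant} constant worth. Section~\ref{sec:final} records what remains open.

\section{A motivating example: A point of no return}\label{sec:example}

Two firms share an output that lies between $3$ and $5$ and is initially $4$. Each firm must receive at least $1$. For an allocation $x=(x(1),x(2))$ put
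\[
s=x(1)+x(2)-4\in[-1,1],\qquad u=\frac{x(1)-x(2)}{x(1)+x(2)-2}\in[-1,1].
\]
Firm 1 is the better investor, and the next output is $4+s'$, where
\[
s'=s+\tfrac16(1-s^2)(s+\theta u).
\]
The parameter $\theta\in(0,2]$ measures the influence of the allocation on growth. In the next period firm 1 alone is worth $x(1)+1-|s|+s$, and firm 2 alone is worth $x(2)+1-|s|-s$.

Up to a term that vanishes as the firms become patient, their shortfalls are the discounted averages of $1-|s_t|+s_t$ and of $1-|s_t|-s_t$. Both are small only if about half of the discounted time is spent near $s=-1$ and half near $s=1$. Take one allocation with $s=-1$ and one with $s=1$. Their average is in the core of the average of the games they induce, so the Lehrer--Scarsini condition holds for every $\theta$. Furthermore, each of the two output levels can be approached from the initial one, and each reproduces itself.

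If $\theta\ge1$, approximate fairness is indeed possible. The planner uses $u=-1$ until $s$ is close to $-1$, and holds it there with $u=-s/\theta$ for half of the discounted time. She then uses $u=1$ forever, which drives $s$ to $1$.

If $\theta<1$, neither $[\theta,1]$ nor $[-1,-\theta]$ can be left, so every stream avoids one of them. By symmetry suppose that $s_t<\theta$ for all $t$. With $c=(1-\theta)/(1+\theta)$ we have $1-|s|-cs\ge c$ on $[-1,\theta]$. The left side is a weighted average of $1-|s|+s$ and $1-|s|-s$. Hence, in the limit, the larger shortfall is at least $c$. A criterion for variable worth must therefore record which levels can be visited one after another.

\section{Dynamic cooperative games}\label{sec:model}

\subsection{Dynamic of the game}

The set of players is $N=\{1,\dots,n\}$, with $n\ge2$. Let $\mathcal P$ be the set of non-empty proper coalitions and let $K=|\mathcal P|=2^n-2$. For $x\in\R^N$ write $x(S)=\sum_{i\in S}x(i)$. Fix a lower bound $B\in\R$ on individual payments and an interval $I=[\underline d,\overline d]$ of possible worths of $N$, where $\max\{0,nB\}\le\underline d\le\overline d<\infty$. Put
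\[
\Delta(d)=\{x\in\R^N: x(N)=d,\ x(i)\ge B\text{ for all }i\},\qquad X=\bigcup_{d\in I}\Delta(d).
\]
A \emph{stage game} is a function $v:2^N\to\R_+$ with $v(\varnothing)=0$ and $v(N)\in I$. A \emph{dynamic game} is a pair $G=(v_1,V)$, where $v_1$ is a stage game and $V$ is a bounded map from $X$ to stage games. We do not assume that $V$ is continuous, or even measurable. Our $V(x)$ is the $V(N;x)$ of \citet{LS}; the games that follow a secession are irrelevant to the fair core. We write
\[
g(x)=V(x)(N).
\]
The game has \emph{constant worth} if $I$ is a single point.

A \emph{plan} is a sequence $x_1,x_2,\dots$ in $X$. It induces the stage games $v_{t+1}=V(x_t)$. The plan is \emph{$\eta$-feasible} if
\begin{equation}\label{eq:imbalance}
\sum_{t=1}^\infty|x_t(N)-v_t(N)|\le\eta,
\end{equation}
and \emph{feasible} if this holds with $\eta=0$. The sum in \eqref{eq:imbalance} is neither discounted nor averaged.

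We measure allocations in $\|\cdot\|_1$, games in $\|\cdot\|_\infty$, and pairs in $\|(x,v)\|=\|x\|_1+\|v\|_\infty$. Observe that
\begin{equation}\label{eq:shift}
\text{for all $y\in X$, $d\in I$ there is $y'\in\Delta(d)$ with }\|y'-y\|_1=|d-y(N)|.
\end{equation}
Indeed, one can either raise one coordinate or lower all coordinates proportionally towards $B$.

\subsection{Discounting future payoffs}

For a discount factor $\delta\in(0,1)$, the \emph{present value} of a plan is
\[
(x_*,v_*)=(1-\delta)\sum_{t=1}^\infty\delta^{t-1}(x_t,v_t).
\]
Since $v_*=(1-\delta)v_1+\delta(1-\delta)\sum_t\delta^{t-1}V(x_t)$ and $V$ is bounded, we have, uniformly over plans,
\begin{equation}\label{eq:pv}
(x_*,v_*)=(1-\delta)\sum_{t=1}^\infty\delta^{t-1}(x_t,V(x_t))+O(1-\delta).
\end{equation}

We shall use the following standard \emph{mean property}. If a bounded random vector takes its values in a subset $F$ of a Euclidean space, then its mean belongs to $\conv F$. No closure is needed.

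\section{The fair core}\label{sec:core}

The \emph{excess} of a pair $(x,v)$ is
\[
\exc(x,v)=\max_{S\in\mathcal P}\,\bigl(v(S)-x(S)\bigr).
\]
It is a $1$-Lipschitz function of the pair. For $\varepsilon\ge0$, the allocation $x$ is in the $\varepsilon$-core of $v$ if $x(N)=v(N)$ and $\exc(x,v)\le\varepsilon$. The core is the $0$-core.

\begin{definition}[Fair core]
Fix $G$, $\delta$ and $\varepsilon\ge0$.
\begin{enumerate}[{\rm (i)}]
\item The \emph{$\varepsilon$-fair core} is the set of feasible plans with $\exc(x_*,v_*)\le\varepsilon$. The \emph{fair core} is the $0$-fair core.
\item The \emph{$\varepsilon$-fair core with reserve $\eta$} is the set of $\eta$-feasible plans with $\exc(x_*,v_*)\le\varepsilon$.
\end{enumerate}
\end{definition}

Part (i) is the definition of \citet{LS}. With constant worth every plan is feasible, and the two notions coincide.

For $x\in X$, let $\conv V(x)$ be the set of games $\sum_j\alpha_jV(y_j)$, where $x=\sum_j\alpha_jy_j$ is a finite convex combination of points of $X$. The \emph{Lehrer--Scarsini condition} is:
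\begin{equation}\label{eq:LS}
\text{some $x\in X$ is in the core of some }v\in\conv V(x).
\end{equation}
Their theorem, which we state for comparison and do not use, is the following.

\begin{theorem}[Lehrer and Scarsini]\label{th:LS}
Suppose that the worth is constant and $V$ is continuous. Then \eqref{eq:LS} holds if and only if, for every $\varepsilon>0$, the $\varepsilon$-fair core is non-empty for all $\delta$ close enough to $1$.
\end{theorem}

\section{Non-emptiness with variable worth}\label{sec:general}

\subsection{Non-emptiness with a small reserve}

\begin{definition}[Accessibility]
A \emph{Lyapunov function} is a Lipschitz function $\varphi:I\to\R$ such that $\varphi(g(y))\le\varphi(y(N))$ for all $y\in X$. The worth $d$ \emph{leads to} $d'$, written $d\leads d'$, if $\varphi(d')\le\varphi(d)$ for every Lyapunov function $\varphi$.
\end{definition}

This relation is reflexive, transitive and closed. Let $\Gamma$ be the closure of the graph $\{(y,V(y)):y\in X\}$. It is compact, and
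\begin{equation}\label{eq:step}
y(N)\leads w(N)\qquad\text{for all }(y,w)\in\Gamma.
\end{equation}

\begin{definition}[Dynamic convexification]\label{def:split}
A \emph{dynamic split} is a Borel probability measure $\mu$ on the pairs $(y,w)\in\Gamma$ such that
\begin{enumerate}[{\rm (a)}]
\item $y(N)$ and $w(N)$ have the same distribution $\nu$ under $\mu$;
\item for all $d,d'\in\supp\nu$ we have $v_1(N)\leads d$, and at least one of $d\leads d'$ and $d'\leads d$ holds.
\end{enumerate}
The \emph{dynamic convexification} of $G$, denoted $\dconv G$, is the set of means $\int(y,w)\,d\mu$ of dynamic splits.
\end{definition}

By (a), every $(x,v)\in\dconv G$ satisfies $x(N)=v(N)$.

\begin{theorem}\label{th:main}
For every dynamic game $G$ the following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item For all $\varepsilon,\eta>0$, the $\varepsilon$-fair core with reserve $\eta$ is non-empty for all $\delta$ close enough to $1$.
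\item For all $\varepsilon,\eta>0$, the $\varepsilon$-fair core with reserve $\eta$ is non-empty for some values of $\delta$ arbitrarily close to $1$.
\item There is $(x,v)\in\dconv G$ such that $x$ is in the core of $v$.
\end{enumerate}
\end{theorem}

We call $G$ \emph{dynamically balanced} if (iii) holds. This condition involves neither plans nor discount factors.

When the worth is constant, every probability measure on $\Gamma$ is a dynamic split, so $\dconv G=\conv\Gamma$. If in addition $V$ is continuous, (iii) is \eqref{eq:LS}, and we recover Theorem~\ref{th:LS}. In the example of Section~\ref{sec:example} with $\theta<1$, both $-\max\{s,\theta\}$ and $\min\{s,-\theta\}$ are Lyapunov functions. They show that neither extreme output leads to the other, so (b) excludes the mixture of the two.

Theorem~\ref{th:main} follows from a description of all limit present values.

\begin{theorem}\label{th:limit}
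Let $G$ be a dynamic game.
\begin{enumerate}[{\rm (i)}]
\item Let $\delta_k\to1$ and $\eta_k\to0$, and let $u_k$ be the present value at $\delta_k$ of an $\eta_k$-feasible plan. Every accumulation point of $(u_k)$ belongs to $\dconv G$.
\item Let $u\in\dconv G$ and $\eta>0$. For each $\delta$ close to $1$ there is an $\eta$-feasible plan, such that the present values of these plans tend to $u$ as $\delta\to1$.
\end{enumerate}
\end{theorem}

The proof needs a second description of accessibility. A \emph{bridge} from $d$ to $d'$ is a finite sequence $y_1,\dots,y_p$ in $X$. Its \emph{cost} is
\[
|d-y_1(N)|+\sum_{i=1}^{p-1}|g(y_i)-y_{i+1}(N)|+|g(y_p)-d'|.
\]
We allow the empty bridge, whose cost is $|d-d'|$.

\begin{lemma}\label{lm:bridge}
If a bridge from $d$ to $d'$ has cost $c$, then $\varphi(d')\le\varphi(d)+c$ for every $1$-Lipschitz Lyapunov function $\varphi$. Moreover, $d\leads d'$ if and only if there are bridges from $d$ to $d'$ of arbitrarily small cost.
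\end{lemma}

\begin{proof}
The first claim follows by applying the Lipschitz and Lyapunov inequalities alternately along the bridge. After rescaling $\varphi$, it gives the `if' part.

For the converse, let $\varphi(z)$ be the infimum of the costs of bridges from $d$ to $z$. This function is $1$-Lipschitz and vanishes at $d$. Appending $y$ to a bridge from $d$ to $y(N)$ gives a bridge from $d$ to $g(y)$ of the same cost, so $\varphi$ is a Lyapunov function. Thus $d\leads d'$ implies $\varphi(d')=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
(i) Denote the $k$-th plan by $(x^k_t)_t$. Let $\mu_k$ be the measure that assigns, for each $t$, mass $(1-\delta_k)\delta_k^{t-1}$ to $(x_t^k,V(x_t^k))$. Passing to a subsequence, assume that $u_k\to u$ and that $\mu_k$ converges weakly to a probability measure $\mu$ on $\Gamma$. By \eqref{eq:pv}, $u$ is the mean of $\mu$. We show that $\mu$ is a dynamic split.

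Let $\varphi:I\to\R$ be $1$-Lipschitz, and put $\varphi_t=\varphi(x_t^k(N))$. The identity
\[
\sum_{t\ge1}\delta^{t-1}(\varphi_{t+1}-\varphi_t)=(1-\delta)\sum_{t\ge1}\delta^{t-1}(\varphi_{t+1}-\varphi_1)
\]
and \eqref{eq:imbalance} give
\[
\left|\int\bigl(\varphi(w(N))-\varphi(y(N))\bigr)\,d\mu_k\right|\le\eta_k+(1-\delta_k)(\overline d-\underline d).
\]
The corresponding integral under $\mu$ is therefore zero, which proves condition (a).

Let $d,d'\in\supp\nu$. By weak convergence there are times $s_k,t_k$ such that $x^k_{s_k}(N)\to d$ and $x^k_{t_k}(N)\to d'$. The first $s_k-1$ allocations of the $k$-th plan form a bridge from $v_1(N)$ to $x^k_{s_k}(N)$ of cost at most $\eta_k$. Letting $k\to\infty$ in the inequality of Lemma~\ref{lm:bridge}, we get $v_1(N)\leads d$. If $s_k\le t_k$ infinitely often, the same argument applied to $x^k_{s_k},\dots,x^k_{t_k-1}$ gives $d\leads d'$. Otherwise it gives $d'\leads d$. This proves condition (b).

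\medskip
(ii) Let $u$ be the mean of a dynamic split $\mu$.

\emph{Step 1: finitely many trajectories.} Let $\kappa(d,\cdot)$ be a regular conditional distribution of $(y,w)$ given $y(N)=d$. Define a Markov chain $Z_t=(Y_t,W_t)$ on $\Gamma$ by drawing $Z_1$ from $\mu$ and $Z_{t+1}$ from $\kappa(W_t(N),\cdot)$. By condition (a) the chain is stationary. Almost surely it has the following three properties:
\begin{itemize}
\item $Y_{t+1}(N)=W_t(N)$ and $Y_t(N)\in\supp\nu$ for all $t$;
\item the limit $\bar Z=\lim_T\frac1T\sum_{t\le T}Z_t$ exists;
\item some subsequence of $(Y_t(N))_t$ converges to $Y_1(N)$.
\end{itemize}
The second property is Birkhoff's ergodic theorem, and $\mathbb E\bar Z=u$ by bounded convergence. The third is Poincar\'e's recurrence theorem, applied to a countable base of $I$.

By the mean property, there are finitely many sample paths $z^j_t=(y_t^j,w_t^j)$, $j=1,\dots,m$, with these three properties, whose limit averages $\bar z^j$ satisfy
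\[
u=\sum_{j=1}^m\alpha_j\bar z^j,\qquad \alpha_j>0,\qquad\sum_{j=1}^m\alpha_j=1.
\]
Put $d^j=y_1^j(N)$. By condition (b) we can number the paths so that
\[
v_1(N)\leads d^1\leads\cdots\leads d^m.
\]

\emph{Step 2: bridges of bounded length.} Let $D_0=\{v_1(N)\}$ and $D_j=\{y_t^j(N):t\ge1\}$. By \eqref{eq:step}, $y^j_t(N)\leads y_s^j(N)$ whenever $s\ge t$. Since the relation is closed, recurrence gives $y_t^j(N)\leads d^j$. Hence every point of $D_{j-1}$ leads to $d^j$, for $j=1,\dots,m$.

Let $\zeta=\eta/(2m+1)$. Choose a finite $\zeta$-dense subset of $D_{j-1}$. For each of its points, use Lemma~\ref{lm:bridge} to choose a bridge to $d^j$ of cost at most $\zeta$. Moving the origin of a bridge by $\zeta$ changes its cost by at most $\zeta$. So there is a number $\ell$ such that, for every $j$, every point of $D_{j-1}$ has a bridge to $d^j$ of length at most $\ell$ and cost at most $2\zeta$. Nothing chosen so far depends on $\delta$.

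\emph{Step 3: the plan.} For $0\le j<m$ let $T_j$ be the least integer with $\delta^{T_j}\le\alpha_{j+1}+\dots+\alpha_m$, and let $T_m=\infty$. Note that $T_0=0$. Block $j$ consists of the periods $T_{j-1}<t\le T_j$. As $\delta\to1$, its discounted weight $\delta^{T_{j-1}}-\delta^{T_j}$ tends to $\alpha_j$. In particular, every block is longer than $\ell$ when $\delta$ is close to $1$.

We fill the blocks in order with pairs $(y_t,w_t)\in\Gamma$, setting $w_0=v_1$. Suppose that $w_{T_{j-1}}(N)\in D_{j-1}$, as is the case for $j=1$. Block $j$ begins with the pairs $(y,V(y))$ along the bridge of Step 2 from this worth to $d^j$. It then continues with $z_1^j,z_2^j,\dots$ until it ends. If $j<m$, then $w_{T_j}(N)\in D_j$, so the construction can proceed. Gaps arise only from the bridges, and therefore
\[
\sum_{t\ge1}|y_t(N)-w_{t-1}(N)|\le2m\zeta.
\]
Finally, choose $x_t\in X$ with $\|(x_t,V(x_t))-(y_t,w_t)\|\le\zeta2^{-t}$. This adds at most $\zeta$ to the sum of the gaps, so the plan $(x_t)$ is $\eta$-feasible.

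\emph{Step 4: the present value.} Fix $\gamma>0$. There is $M$ such that $\|\sum_{s\le t}(z_s^j-\bar z^j)\|\le\gamma t+M$ for all $t$ and $j$. For any sequence $(c_t)$ with partial sums $C_t$,
\[
\sum_{t\le T}\delta^{t-1}c_t=\delta^{T-1}C_T+(1-\delta)\sum_{t<T}\delta^{t-1}C_t.
\]
The coefficients on the right are non-negative and sum to $1$, and for $C_t=t$ the right side is at most $1/(1-\delta)$. Consequently,
\[
\Bigl\|(1-\delta)\sum_{t\le T}\delta^{t-1}(z_t^j-\bar z^j)\Bigr\|\le\gamma+(1-\delta)M\qquad\text{for all }T\le\infty.
\]
The bridges have total discounted weight at most $m\ell(1-\delta)$. The last replacement in Step 3 changes the discounted average by at most $(1-\delta)\zeta$. Together with \eqref{eq:pv}, this gives
\[
\Bigl\|(x_*,v_*)-\sum_{j=1}^m(\delta^{T_{j-1}}-\delta^{T_j})\bar z^j\Bigr\|\le m\gamma+O(1-\delta).
\]
Letting $\delta\to1$ and then $\gamma\to0$ shows that $(x_*,v_*)\to u$.
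\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly (i) implies (ii). Under (ii), choose $\delta_k\to1$ and $(1/k)$-feasible plans whose present values at $\delta_k$ have excess at most $1/k$. These present values are bounded, so they have an accumulation point $(x,v)$. It satisfies $\exc(x,v)\le0$, and it lies in $\dconv G$ by Theorem~\ref{th:limit}(i). This gives (iii). Finally, (iii) implies (i) by Theorem~\ref{th:limit}(ii) and the continuity of the excess.
\end{proof}

\subsection{Non-emptiness without a reserve}

Feasible plans are $\eta$-feasible for every $\eta$. Thus, if $G$ is not dynamically balanced, there is $\varepsilon>0$ such that its $\varepsilon$-fair core is empty for all $\delta$ close to $1$. The next two theorems give converses.

\begin{theorem}\label{th:noreserve}
Suppose that $V$ is continuous and that one of the following holds.
\begin{enumerate}[{\rm (a)}]
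\item The worth is \emph{nonexpansive}: $|g(x)-g(y)|\le\|x-y\|_1$ for all $x,y\in X$.
\item The worth is \emph{controllable}: there is $\ell$ such that for all $d,d'\in I$ some bridge from $d$ to $d'$ has cost zero and length at most $\ell$.
\end{enumerate}
Then $G$ is dynamically balanced if and only if, for every $\varepsilon>0$, the $\varepsilon$-fair core is non-empty for all $\delta$ close enough to $1$.
\end{theorem}

\begin{proof}
The `if' part follows from Theorem~\ref{th:main}. Assume that $G$ is dynamically balanced.

(a) Choose $\eta\in(0,\varepsilon/3)$ such that $\|x-y\|_1\le\eta$ implies $\|V(x)-V(y)\|_\infty\le\varepsilon/3$. For $\delta$ close to $1$, let $(y_t)$ be in the $(\varepsilon/3)$-fair core with reserve $\eta$. Using \eqref{eq:shift}, define a feasible plan $(x_t)$ inductively so that
\[
\|x_1-y_1\|_1=|v_1(N)-y_1(N)|,\qquad\|x_{t+1}-y_{t+1}\|_1=|g(x_t)-y_{t+1}(N)|.
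\]
By nonexpansiveness,
\[
\|x_{t+1}-y_{t+1}\|_1\le\|x_t-y_t\|_1+|g(y_t)-y_{t+1}(N)|.
\]
Hence $\|x_t-y_t\|_1\le\eta$ for all $t$, and $(x_t)$ is in the $\varepsilon$-fair core.

(b) In the proof of Theorem~\ref{th:limit}(ii), use bridges of cost zero and length at most $\ell$. Since $\Gamma$ is the graph of $V$, we can take $x_t=y_t$ in Step 3. The resulting plans are feasible, and Step 4 is unchanged.
\end{proof}

Fix $N$, $B$ and $I$. Let $\mathcal D$ be the space of dynamic games with continuous $V$, with the uniform distance
\[
\max\Bigl\{\|v_1-v_1'\|_\infty,\ \sup_{x\in X}\|V(x)-V'(x)\|_\infty\Bigr\}.
\]

\begin{theorem}\label{th:generic}
Suppose that $\underline d<\overline d$. There is an open and dense subset of $\mathcal D$ on which a game is dynamically balanced if and only if its fair core is non-empty for all $\delta$ close enough to $1$.
\end{theorem}

The proof adds a small, rapid oscillation to $g$. A small transfer between players can then do the work of the reserve.

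\begin{proof}
The `if' part holds for all games. It suffices to show that every non-empty open $U\subseteq\mathcal D$ contains a non-empty open set on which the `only if' part holds.

Mix a member of $U$ slightly with the stage game that gives $N$ the midpoint of $I$ and every $S\in\mathcal P$ the worth $1$, and replace $U$ by a small ball around the result. We may thus assume that, for some $\sigma>0$, all stage games $v$ of all members of $U$ satisfy
\[
\underline d+\sigma\le v(N)\le\overline d-\sigma,\qquad v(S)\ge\sigma\quad(S\in\mathcal P).
\]
If no game in $U$ is dynamically balanced, we are done. Otherwise let $G=(v_1,V)\in U$ be dynamically balanced. Choose $\gamma\in(0,\sigma/4)$ such that $U$ contains the ball of radius $4\gamma$ around $G$. Choose $\eta\in(0,\gamma/4)$ such that $\|x-y\|_1\le3\eta$ implies $\|V(x)-V(y)\|_\infty\le\gamma/2$. Define $G'=(v_1,V')\in\mathcal D$ by
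\[
V'(x)(N)=g(x)+\gamma\sin\frac{4\pi x(1)}{\eta},\qquad V'(x)(S)=V(x)(S)-3\gamma\quad(S\in\mathcal P).
\]
The open ball of radius $\eta$ around $G'$ lies in $U$. Let $G''=(v_1'',V'')$ belong to this ball, and write $g''(x)=V''(x)(N)$. We show that the fair core of $G''$ is non-empty for $\delta$ close to $1$.

For such $\delta$, Theorem~\ref{th:main} provides a plan $(y_t)$ in the $\gamma$-fair core of $G$ with reserve $\eta$. Put $d_1=v_1''(N)$ and $d_t=y_t(N)$ for $t\ge2$. Then, for all $t$,
\[
|d_t-y_t(N)|\le2\eta,\qquad|g(y_t)-d_{t+1}|\le\eta,\qquad d_t\ge nB+\eta.
\]
By \eqref{eq:shift}, some point of $\Delta(d_t)$ is within $2\eta$ of $y_t$. At that point either player 1, or the other players together, hold at least $\eta/2$ above their lower bounds. Transferring this amount gradually to the other side traces a segment $L_t\subseteq\Delta(d_t)$. The segment stays within $3\eta$ of $y_t$, and on it the sine runs through a full period. For $x\in L_t$,
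\[
\Bigl|g''(x)-d_{t+1}-\gamma\sin\frac{4\pi x(1)}{\eta}\Bigr|\le\eta+\frac\gamma2+\eta<\gamma.
\]
So $g''-d_{t+1}$ takes both signs on $L_t$, and there is $x_t\in L_t$ with $g''(x_t)=d_{t+1}$. The plan $(x_t)$ is feasible in $G''$.

For $S\in\mathcal P$ we have $x_t(S)\ge y_t(S)-3\eta$, $v_1''(S)\le v_1(S)+\eta$, and
\[
V''(x_t)(S)\le V(y_t)(S)+\eta-\tfrac52\gamma.
\]
The excess of the present value of $(x_t)$ in $G''$ is therefore at most $\gamma+4\eta-\frac52\gamma\delta$. This is negative for $\delta\ge4/5$.
\end{proof}

In the next two examples $n=2$, $B=1$, $I=[2,3]$ and $v_1(\{1\})=v_1(\{2\})=0$. We write $s=x(N)-2\in[0,1]$.

\begin{example}\label{ex:lip}
The Lipschitz constant $1$ in Theorem~\ref{th:noreserve}(a) cannot be replaced by any $\lambda>1$. Let
\[
g(x)=2+\min\{1,\lambda s\},\qquad V(x)(\{i\})=x(i)+1-2s,\qquad v_1(N)=2.
\]
From any $s>0$ the worth reaches $3$ in finitely many steps, so $2\leads3$. For $y\in\Delta(3)$, the unit mass at $(y,V(y))$ is a dynamic split, and $y$ is in the core of $V(y)$. The game is thus dynamically balanced. But a feasible plan stays at $s=0$ forever, and its excess tends to $1$ as $\delta\to1$.
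\end{example}

\begin{example}\label{ex:tent}
Without a reserve, non-emptiness need not settle down as $\delta\to1$. Let $f(s)=1-|2s-1|$ and
\[
g(x)=2+f(s),\qquad V(x)(\{i\})=x(i)+3s-1,\qquad v_1(N)=2+s_1.
\]
Every feasible plan has $s_{t+1}=f(s_t)$, and its excess is
\[
(1-\delta)\sum_{t\ge1}\delta^{t-1}(3s_t-1)+O(1-\delta).
\]
The map $f$ sends each of $[0,\frac12]$ and $[\frac12,1]$ onto $[0,1]$. By compactness we can choose $s_1$ so that, for $m!\le t<(m+1)!$, the point $s_t$ lies in the first half when $m$ is even and in the second half when $m$ is odd. On the first half $f$ doubles the distance to the fixed point $0$, and on the second half it doubles the distance to the fixed point $2/3$. So in the $m$-th block $s_t$ is within $2^{t-(m+1)!}$ of the corresponding fixed point.

At $\delta_m=1-1/(m!\sqrt m)$ the discounted weight of the $m$-th block tends to $1$. The excess therefore tends to $-1$ along even $m$ and to $1$ along odd $m$. For large even $m$ the fair core is non-empty, while for large odd $m$ even the $\frac12$-fair core is empty.
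\end{example}

\section{Non-emptiness with constant worth}\label{sec:constant}

In this section $I=\{d\}$, so $X=\Delta(d)$ and every plan is feasible. Given $\delta$, define $E(y)\in\R^{\mathcal P}$ by
\[
E(y)(S)=(1-\delta)v_1(S)+\delta V(y)(S)-y(S).
\]
Then every plan satisfies
\begin{equation}\label{eq:E}
v_*(S)-x_*(S)=(1-\delta)\sum_{t\ge1}\delta^{t-1}E(x_t)(S).
\end{equation}

Both lower bounds below use the following interpolation. Let $y_1,\dots,y_m\in X$ be distinct, and let $a_1,\dots,a_m$ be vectors with entries in $[-c,c]$. Choose continuous functions $\psi_j:X\to[0,1]$ with disjoint supports and $\psi_j(y_j)=1$, and put
\begin{equation}\label{eq:interp}
a(y)=c\mathbf 1-\sum_{j=1}^m\psi_j(y)(c\mathbf 1-a_j).
\end{equation}
The map $a$ is continuous, has entries in $[-c,c]$, and satisfies $a(y_j)=a_j$. Each $a(y)$ dominates some $a_j$ coordinatewise, and $a=c\mathbf 1$ outside the supports.

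\subsection{Non-emptiness of the exact fair core}

\begin{theorem}\label{th:exact}
\begin{enumerate}[{\rm (i)}]
\item Let $G$ have constant worth, let $\varepsilon\ge0$, and let $\delta\ge1-1/(2^n-2)$. The $\varepsilon$-fair core is non-empty if and only if there are $x\in X$ and $v\in\conv V(x)$ such that $x$ is in the $\varepsilon$-core of $(1-\delta)v_1+\delta v$.
\item For every $n\ge2$ and every $\delta<1-1/(2^n-2)$ there is a game with constant worth and continuous $V$ that satisfies this condition with $\varepsilon=0$ and has an empty fair core.
\end{enumerate}
\end{theorem}

\citet{LS} observe that the initial game can prevent the existence of an exact fair core. Part (i), which needs no continuity, shows that above the threshold it is enough to mix the initial game into the convexification.

\begin{proof}
(i) The condition says that some $p\in\conv E(X)$ has all its coordinates at most $\varepsilon$. It is necessary by \eqref{eq:E} and the mean property.

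Conversely, such a $p$ lies in a polytope in $\R^K$ with vertices in $E(X)$. Move from $p$ in the direction $-\mathbf 1$ as far as the polytope allows. The point $p'\le p$ so obtained lies in a face of dimension at most $K-1$. By Carath\'eodory's theorem, $p'=\sum_{j=1}^K\alpha_jE(y_j)$ for a probability vector $\alpha$ and points $y_j\in X$.

Some $j_1$ has $\alpha_{j_1}\ge1/K\ge1-\delta$. Hence $\alpha=(1-\delta)\mathbf e_{j_1}+\delta\alpha'$, where $\mathbf e_j$ is the $j$-th unit vector and $\alpha'$ is again a probability vector. Iterating, we get $\alpha=(1-\delta)\sum_t\delta^{t-1}\mathbf e_{j_t}$. By \eqref{eq:E}, the plan $x_t=y_{j_t}$ is in the $\varepsilon$-fair core.

(ii) Let $d=1$, $B=0$ and $c=1/(2n)$. For $T\in\mathcal P$ define $a_T\in\R^{\mathcal P}$ by
\[
a_T(S)=c\,\bigl(\mathbf 1_{\{S=T\}}-1/K\bigr).
\]
Interpolate these $K$ vectors by \eqref{eq:interp}, with all supports inside $\{y\in X:y(i)>c\text{ for all }i\}$. For $S\in\mathcal P$ put
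\[
v_1(S)=0,\qquad V(y)(S)=\frac{y(S)+a(y)(S)}{\delta}\ge0.
\]
Then $E=a$. The vectors $a_T$ average to zero, so the condition holds with $\varepsilon=0$. Given any plan, choose coalitions $T_t$ with $a(x_t)\ge a_{T_t}$. By \eqref{eq:E},
\[
v_*(T_1)-x_*(T_1)\ge c\,(1-\delta-1/K)>0.\qedhere
\]
\end{proof}

\subsection{The patience needed for approximate fairness}

Call a dynamic game \emph{normalized} if $I=\{1\}$, $B=0$, $V$ is continuous, and the worths of all coalitions in all its stage games lie in $[0,1]$. Let $H(n,\varepsilon)$ be the infimum of the numbers $H\ge1$ with the following property: every normalized $n$-player game that satisfies \eqref{eq:LS} has a non-empty $\varepsilon$-fair core whenever $1/(1-\delta)>H$.

\begin{theorem}\label{th:horizon}
There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<\varepsilon\le1/64$,
\[
c\left(\frac1\varepsilon+\frac{\log(1+2^n\varepsilon^2)}{\varepsilon^2}\right)\le H(n,\varepsilon)\le C\left(\frac1\varepsilon+\frac{\log(1+2^n\varepsilon^2)}{\varepsilon^2}\right).
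\]
\end{theorem}

In particular, for normalized games the patience required in Theorem~\ref{th:LS} can be bounded independently of $V$. For fixed $\varepsilon$ and large $n$ the order is $n/\varepsilon^2$. It is $2^n$ when $2^{-n}\le\varepsilon\le2^{-n/2}$, and $1/\varepsilon$ when $\varepsilon\le2^{-n}$.

We need one lemma for each bound. The first uses the theorem of \citet{Spe}: there is an absolute constant $C_0$ such that any $u_1,\dots,u_m\in[-1,1]^K$ admit signs with
\begin{equation}\label{eq:spencer}
\Bigl\|\sum_{i=1}^m\pm u_i\Bigr\|_\infty\le C_0\sqrt{m\log(2+K/m)}.
\end{equation}
It is usually stated for $m\le K$; the case $m>K$ follows by adding zero coordinates.

\begin{lemma}\label{lm:round}
There is an absolute constant $C_1$ with the following property. If $F\subseteq[-1,1]^K$, $p\in\conv F$ and $h=1-\delta\in(0,1)$, then some sequence $(a_t)$ in $F$ satisfies
\[
\Bigl\|h\sum_{t\ge1}\delta^{t-1}a_t-p\Bigr\|_\infty\le C_1\sqrt{h\log(2+Kh)}.
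\]
\end{lemma}

\begin{proof}
Put $k=\lceil1/h\rceil\le2/h$ and $\Lambda=\log(2+Kh)$. For a large $L$, choose a list of $2^L$ points of $F$, with repetitions allowed, whose mean $p'$ is within $\sqrt{h\Lambda}$ of $p$. Give a copy of this list to each period $t=1,\dots,k$. We halve the lists repeatedly and keep track of
\[
\Sigma=\sum_{t=1}^k\delta^{t-1}\cdot(\text{mean of the list of period }t).
\]
When the lists have length $2^\ell$, split each into pairs $(a,a')$ and keep one member of each pair. This changes $\Sigma$ by
\[
2^{-(\ell-1)}\sum\pm\,\delta^{t-1}\frac{a-a'}2,
\]
where the sum runs over all $k2^{\ell-1}$ pairs and the signs record the choices. By \eqref{eq:spencer}, the change can be made at most $C_02^{-(\ell-1)/2}\sqrt{k\Lambda}$ in norm. After $L$ rounds each period has a single point $a_t$, and the total change is at most $4C_0\sqrt{k\Lambda}$.

Repeat $a_1,\dots,a_k$ periodically. The discounted average of this sequence is $\Sigma/\sum_{t\le k}\delta^{t-1}$, and the denominator is $(1-\delta^k)/h\ge1/(2h)$. The average is therefore within $8C_0h\sqrt{k\Lambda}\le12C_0\sqrt{h\Lambda}$ of $p'$.
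\end{proof}

The second lemma uses the net theorem of \citet{HW}, in the form of Theorem 10.2.4 of \citet{Mat}. Half-spaces of $\R^m$ have VC dimension $m+1$, so the theorem gives the following. For a probability measure on a finite set $\Omega\subset\R^m$ and $0<\rho\le1/2$, some subset of $\Omega$ with at most $C_2(m+1)\rho^{-1}\log(1/\rho)$ points meets every closed half-space of measure at least $\rho$. Here $C_2$ is an absolute constant.

\begin{lemma}\label{lm:signs}
There is an absolute constant $A\ge2$ such that, for all positive integers $q$ and $r$, some $\Xi\subseteq\{-1,1\}^{qr}$ with $|\Xi|\le qA^r$ satisfies
\[
\max_{\xi\in\Xi}\,\langle\xi,z\rangle\ge\frac{\|z\|_1}{2\sqrt q}\qquad\text{for all }z\in\R^{qr}.
\]
\end{lemma}

\begin{proof}
Let $z\ne0$ and let $\xi$ be uniform on $\{-1,1\}^{qr}$. Cut both vectors into $r$ blocks of length $q$. Each $R_b=\langle\xi_b,z_b\rangle$ is symmetric, with $\mathbb ER_b^2=\|z_b\|_2^2$ and $\mathbb ER_b^4\le3\|z_b\|_2^4$. The Paley--Zygmund inequality gives $R_b\ge\|z_b\|_2/2$ with probability at least $3/32$. The blocks are independent and $\|z_b\|_2\ge\|z_b\|_1/\sqrt q$. So the half-space $\{\xi:\langle\xi,z\rangle\ge\|z\|_1/(2\sqrt q)\}$ has probability at least $\rho=(3/32)^r$.

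The net theorem gives a set $\Xi$ that meets all these half-spaces and has at most $2C_2qr^2(32/3)^r\log(32/3)$ points. This is at most $qA^r$ for a suitable $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:horizon}]
Write $h=1-\delta$, $\tau=2^n\varepsilon^2$, $\Phi=\varepsilon^{-2}\log(1+\tau)$ and $H=H(n,\varepsilon)$. Note that $\Phi\le2^n$.

\emph{The upper bound.} In a normalized game $E(X)\subseteq[-1,1]^K$. If $x$ and $v$ satisfy \eqref{eq:LS}, then the vector $p(S)=hv_1(S)+\delta v(S)-x(S)$ belongs to $\conv E(X)$, and its coordinates are at most $h$. Let $C=\max\{2,8C_1^2\}$ and suppose that $1/h>C(1/\varepsilon+\Phi)$. In particular $h\le\varepsilon/2$.

If $\tau\le1$, then $\Phi\ge2^{n-1}$. Thus $1/h\ge K$, and Theorem~\ref{th:exact}(i) shows that the $\varepsilon$-fair core is non-empty.

If $\tau>1$, then $h\le\varepsilon^2/(C\log(1+\tau))\le\varepsilon^2$. Hence
\[
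\log(2+Kh)\le\log(2+\tau)\le2\log(1+\tau).
\]
By Lemma~\ref{lm:round} and \eqref{eq:E}, some plan has excess at most $h+C_1\varepsilon\sqrt{2/C}\le\varepsilon$.

\emph{The first term of the lower bound.} Let $V(y)(S)=y(S)$ and $v_1(S)=1$ for all non-empty $S$. This game is normalized and satisfies \eqref{eq:LS}. In any plan some player has $x_*(i)\le1/2$, and her shortfall is $h(1-x_*(i))\ge h/2$. Hence $H\ge1/(2\varepsilon)$.

\emph{The second term of the lower bound.} Put $J=2^{n-2}$. We claim that, for positive integers $q$ and $r$,
\begin{equation}\label{eq:claim}
qA^r\le J\quad\text{and}\quad q<(32\varepsilon)^{-2}\qquad\text{imply}\qquad H\ge qr/8.
\end{equation}
Let $m=qr$. Since $H\ge1$, we may assume that $m\ge8$.

Let $\mathcal Q$ be the family of the $J$ coalitions that contain player 1 and not player 2. Choose a map $S\mapsto\xi^S$ from $\mathcal Q$ onto the set $\Xi$ of Lemma~\ref{lm:signs}, and define
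\[
a_j(S)=\frac14\Bigl(\xi_j^S-\frac1m\sum_{l=1}^m\xi_l^S\Bigr)\in\Bigl[-\frac12,\frac12\Bigr],\qquad j=1,\dots,m,\quad S\in\mathcal Q.
\]
Choose distinct $y_1,\dots,y_m\in X$ with mean $\bar y=(\frac12,\frac12,0,\dots,0)$, and interpolate by \eqref{eq:interp} with $c=1/2$. For $S\in\mathcal Q$ put
\[
V(y)(S)=V(y)(N\setminus S)=\tfrac12+a(y)(S),\qquad v_1(S)=v_1(N\setminus S)=\tfrac12.
\]
All other proper coalitions are always worth $0$. This game is normalized. The mean of the games $V(y_j)$ is $v_1$, whose core contains $\bar y$, so \eqref{eq:LS} holds.

Take $h=4/m\le1/2$ and consider any plan. Choose indices $j_t$ with $a(x_t)\ge a_{j_t}$, and put
\[
z_j=h\sum_{t:\,j_t=j}\delta^{t-1}-\frac1m,\qquad j=1,\dots,m.
\]
The first $\lceil m/4\rceil$ periods use at most $3m/8$ indices and carry weight at least $1-1/e>5/8$. The sum of $z_j$ over these indices therefore exceeds $1/4$. Since $\sum_jz_j=0$, we get $\|z\|_1\ge1/2$. By Lemma~\ref{lm:signs}, some $S\in\mathcal Q$ has $\langle\xi^S,z\rangle\ge1/(4\sqrt q)$. For this coalition,
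\[
v_*(S)-\frac12=v_*(N\setminus S)-\frac12\ge\delta h\sum_{t\ge1}\delta^{t-1}a_{j_t}(S)=\frac\delta4\langle\xi^S,z\rangle\ge\frac1{32\sqrt q}>\varepsilon.
\]
One of $x_*(S)$ and $x_*(N\setminus S)$ is at most $1/2$, so the plan is not in the $\varepsilon$-fair core. Thus $H\ge1/h=m/4$, which proves \eqref{eq:claim}.

It remains to choose $q$ and $r$. Let $q_0=\lfloor(64\varepsilon)^{-2}\rfloor\ge\frac12(64\varepsilon)^{-2}$.
\begin{itemize}
\item If $J<A$, then $\Phi\le2^n\le4A\le4AH$.
\item If $A\le J<Aq_0$, take $r=1$ and $q=\lfloor J/A\rfloor$. Then \eqref{eq:claim} gives $H\ge J/(16A)\ge\Phi/(64A)$.
\item If $J\ge Aq_0$, take $q=q_0$ and $r=\lfloor\log_A(J/q_0)\rfloor\ge1$. Then $\tau=4J\varepsilon^2\le J/q_0<A^{r+1}$, so $\log(1+\tau)\le3r\log A$. Now \eqref{eq:claim} gives $H\ge\Phi/(48\cdot64^2\log A)$.
\end{itemize}
In every case $H$ is at least an absolute constant times $\Phi$. Together with $H\ge1/(2\varepsilon)$, this completes the proof.
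\end{proof}

\section{Final remarks}\label{sec:final}

\subsubsection*{The role of the reserve}
We have not characterized non-emptiness without a reserve for every game. Examples~\ref{ex:lip} and~\ref{ex:tent} show that dynamic balancedness is not sufficient in that generality. By Theorem~\ref{th:generic}, the continuous exceptions are nowhere dense in the uniform topology. Its proof uses perturbations with large derivatives, and we do not know whether it holds in a smooth topology.

\subsubsection*{Special classes of stage games}
The model does not require stage games to be superadditive, and the games in our lower bounds need not be. The upper bounds of Section~\ref{sec:constant} apply to superadditive or convex stage games, but they may not be sharp for these classes.

\subsubsection*{Other solutions and random games}
Our results concern the fair core under a deterministic dynamic. They do not cover exact efficiency, the stable and credible cores of \citet{LS}, or random stage games.

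\begin{thebibliography}{99}

\bibitem[Akin and Wiseman(2017)]{AW}
Akin, E. and Wiseman, J. (2017). Chain recurrence for general spaces. arXiv:1707.09601.

\bibitem[Borkar et~al.(2019)]{BGS}
Borkar, V.~S., Gaitsgory, V. and Shvartsman, I. (2019). LP formulations of discrete time long-run average optimal control problems: the non-ergodic case. \emph{SIAM J. Control Optim.} 57, 1783--1817.

\bibitem[Dadush et~al.(2018)]{DNTT}
Dadush, D., Nikolov, A., Talwar, K. and Tomczak-Jaegermann, N. (2018). Balancing vectors in any norm. \emph{Proc. 59th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Easton(1978)]{Eas}
Easton, R. (1978). Chain transitivity and the domain of influence of an invariant set. \emph{Lecture Notes in Math.} 668, 95--102.

\bibitem[Fathi and Pageault(2015)]{FP}
Fathi, A. and Pageault, P. (2015). Aubry--Mather theory for homeomorphisms. \emph{Ergodic Theory Dynam. Systems} 35, 1187--1207.

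\bibitem[Fudenberg and Maskin(1991)]{FM}
Fudenberg, D. and Maskin, E. (1991). On the dispensability of public randomization in discounted repeated games. \emph{J. Econom. Theory} 53, 428--438.

\bibitem[Gaitsgory et~al.(2017)]{GPS}
Gaitsgory, V., Parkinson, A. and Shvartsman, I. (2017). Linear programming formulations of deterministic infinite horizon optimal control problems in discrete time. arXiv:1702.00857.

\bibitem[Haussler and Welzl(1987)]{HW}
Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 127--151.

\bibitem[Kranich et~al.(2005)]{KPP}
Kranich, L., Perea, A. and Peters, H. (2005). Core concepts for dynamic TU games. \emph{Int. Game Theory Rev.} 7, 43--61.

\bibitem[Lehrer and Scarsini(2013)]{LS}
Lehrer, E. and Scarsini, M. (2013). On the core of dynamic cooperative games. \emph{Dyn. Games Appl.} 3, 359--373. arXiv:1203.2832.

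\bibitem[Litvak et~al.(2005)]{LPRT}
Litvak, A.~E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.} 195, 491--523.

\bibitem[Lov\'asz et~al.(1986)]{LSV}
Lov\'asz, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 151--160.

\bibitem[Matou\v{s}ek(2002)]{Mat}
Matou\v{s}ek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.

\bibitem[Mendelson(2019)]{Men}
Mendelson, S. (2019). On the geometry of random polytopes. arXiv:1902.01664.

\bibitem[Miller and Akin(1999)]{MA}
Miller, W. and Akin, E. (1999). Invariant measures for set-valued dynamical systems. \emph{Trans. Amer. Math. Soc.} 351, 1203--1225.

\bibitem[Montgomery-Smith(1990)]{MS}
Montgomery-Smith, S.~J. (1990). The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 517--522.

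\bibitem[Predtetchinski(2007)]{Pre}
Predtetchinski, A. (2007). The strong sequential core for stationary cooperative games. \emph{Games Econom. Behav.} 61, 50--66.

\bibitem[Quincampoix and Renault(2011)]{QR}
Quincampoix, M. and Renault, J. (2011). On the existence of a limit value in some nonexpansive optimal control problems. \emph{SIAM J. Control Optim.} 49, 2118--2132.

\bibitem[Reis and Rothvoss(2022)]{RR}
Reis, V. and Rothvoss, T. (2022). Approximate Carath\'eodory bounds via discrepancy theory. arXiv:2207.03614.

\bibitem[Renault(2011)]{Ren}
Renault, J. (2011). Uniform value in dynamic programming. \emph{J. Eur. Math. Soc.} 13, 309--330.

\bibitem[Sorin(1986)]{Sor}
Sorin, S. (1986). On repeated games with complete information. \emph{Math. Oper. Res.} 11, 147--160.

\bibitem[Spencer(1985)]{Spe}
Spencer, J. (1985). Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289, 679--706.

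\end{thebibliography}

\end{document}
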